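# A Cubic Law for Matroid Intersection with Approximate Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum weight matroid intersection when each of the two matroids, on a ground set of $n$ elements, is accessible only through an *$\alpha$-solver*. This is a black box that, given nonnegative weights, returns an independent set with at least an $\alpha$ fraction of the maximum weight. By weight splitting, such solvers determine the optimum *value* to within a factor of about $\alpha$. We show that the best ratio with which polynomially many calls can find a *solution* is $\Theta(\alpha^3)$.

Let the two solvers have ratios $\alpha_1\le\alpha_2$. We give a randomized algorithm with expected ratio $(1-\ln 2-\epsilon)\alpha_1^2\alpha_2$ that makes $O(n/(\alpha_1\epsilon^2))$ calls. For fixed $\alpha_1,\alpha_2,\epsilon$, the ratio $\alpha_1^2\alpha_2+\epsilon$ requires $2^{\Omega(n)}$ calls, even for unweighted partition matroids. The constant $1-\ln 2$ can be replaced by one that tends to $1$ for $t$-fold matroid unions as $t\to\infty$, and for arbitrary matroids as $\alpha_1/\alpha_2\to0$ or $\alpha_1\to1$. For $m\ge2$ matroids with $\alpha$-solvers, the best ratio is $\alpha^{m+1}$ up to a factor of $2m$.

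## 1 Introduction

We ask how much is lost when an algorithm for matroid intersection can optimize over each matroid only *approximately*. A *matroid* $\mathcal M=(\mathcal N,\mathcal I)$ has a ground set $\mathcal N$ of $n$ elements and a nonempty family $\mathcal I$ of *independent sets*. The family is closed under subsets, and whenever $A,B\in\mathcal I$ and $|A|<|B|$, some $e\in B\setminus A$ has $A+e\in\mathcal I$. Given matroids $\mathcal M_1,\mathcal M_2$ on $\mathcal N$ and weights $w:\mathcal N\to\mathbb R_{\ge0}$, the *weighted matroid intersection problem* asks for a set in $\mathcal I_1\cap\mathcal I_2$ of maximum weight. We denote this weight by $\mathrm{OPT}$.

Edmonds [Edm70] solved the problem in polynomial time. Frank [Fra81] showed that optimality can be certified one matroid at a time: a common independent set is optimal exactly when there is a *weight splitting* $w=w_1+w_2$ for which it is $w_1$-optimal in $\mathcal M_1$ and $w_2$-optimal in $\mathcal M_2$. Huang, Kakimura and Kamiyama [HKK19] and Chekuri and Quanrud [CQ16] obtained fast $(1-\epsilon)$-approximations from approximate splittings. Chekuri and Quanrud showed, in particular, that the unweighted intersection subroutine in this framework need not be exact. Auction algorithms have since reduced the number of independence queries to nearly linear [BT25, HK26, DG26]; the weighted algorithm of Terao [Ter26] uses $O(n\log^2(n)/\epsilon^2)$.

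All of these algorithms still treat the *individual* matroids exactly. Frank's certificate does not need this. If a common independent set is an $\alpha$-approximation for both halves of a splitting, then it is an $\alpha$-approximation for the intersection. It is natural to ask whether weight splitting also preserves approximation as a reduction.

An *$\alpha$-solver* for a matroid takes weights $u:\mathcal N\to\mathbb R_{\ge0}$ and returns an independent set whose $u$-weight is at least $\alpha$ times the maximum. We are given an $\alpha_i$-solver $\mathcal A_i$ for each $\mathcal M_i$, where $0<\alpha_1\le\alpha_2\le1$ are known, and we have no other access to the matroids. A $1$-solver can simulate an independence oracle. A $\frac12$-solver need not even reveal whether a pair of elements is independent.

For estimating $\mathrm{OPT}$, the answer is yes: the factor $(1-\epsilon)\alpha_1$ is achievable (Corollary 2.1). For finding a solution, one might expect to pay once for each solver. Indeed, exponentially many calls give the ratio $\alpha_1\alpha_2$, by passing every subset of $\mathcal N$ through both solvers in turn. Our main result is that an efficient algorithm must pay for the weaker solver *twice*, and that up to a constant it need not pay more.

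A matroid is *$t$-fold* if it is the union of $t$ copies of some matroid. Partition matroids whose capacities are multiples of $t$ are examples.

**THEOREM 1.1.** *For every $\epsilon\in(0,1)$, there are randomized algorithms that always return a common independent set, with expected weight at least $(\gamma-\epsilon)\,\alpha_1^2\alpha_2\,\mathrm{OPT}$, where*

*(a) $\gamma=1-\ln2>0.306$, for arbitrary matroids;*

*(b) $\gamma=1-1/\sqrt t$, if both matroids are $t$-fold;*

*(c) $\gamma=1-2(\alpha_1/\alpha_2)^{1/3}$, for arbitrary matroids.*

*They make $O(n/(\alpha_1\epsilon^2))$ solver calls in (a) and (b), and $O(n/(\alpha_1^2\epsilon^2))$ in (c), with $O(n)$ arithmetic operations per call.*

**THEOREM 1.2.** *Fix $\alpha_1\le\alpha_2$, $\epsilon\in(0,1)$ and $t\ge1$. A randomized algorithm that, with probability greater than $\epsilon$, returns a common independent set of weight at least $(\alpha_1^2\alpha_2+\epsilon)\mathrm{OPT}$ needs $2^{\Omega(n)}$ solver calls, for infinitely many $n$. This holds even for unit weights and partition matroids whose capacities are multiples of $t$.*

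Thus, for bipartite $b$-matching with uniform capacity $b$, the optimal ratio tends to exactly $\alpha_1^2\alpha_2$ as $b\to\infty$. For arbitrary matroids, the constant also disappears as the solvers become exact.

**THEOREM 1.3.** *Let $0<\delta\le1/2$. Given $(1-\delta)$-solvers for two arbitrary matroids, a randomized algorithm finds a common independent set of expected weight $(1-O(\delta^{1/5}))\mathrm{OPT}$ with $O(n\delta^{-2/5}+\delta^{-4/5})$ calls.*

We do not determine the optimal constant for arbitrary matroids and solvers of comparable quality. In the setting of Theorem 1.3, our bounds place the optimal loss between $3\delta-O(\delta^2)$ and $O(\delta^{1/5})$.

### 1.1 Main techniques and related work

The algorithm of Theorem 1.1 first finds a fractional solution, at the cost of a factor $\alpha_1$. It then samples a set from that solution, and passes the sample through each solver, at the cost of $\alpha_1\alpha_2$.

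The first two steps use known ideas. Carr and Vempala [CV02] showed that an approximate solver can decompose the points of a scaled polytope; we use multiplicative weights [AHK12] for this purpose. Chakrabarty *et al.* [CLS+19] solve fractional matroid intersection by repeated exact greedy calls and then sample from the solution. A sample from a matroid polytope contains a heavy independent set, by the correlation gap [CCPV07]; see [AGP+25] for $t$-fold unions. Our proof of the version we need uses a greedy packing process in the style of Karger [Kar98].

Contention resolution [CVZ14] would now extract a common independent set from the sample, but it needs independence queries. A single solver call is no substitute, since $\mathcal A_1$ may return precisely the part of the sample that is dependent in $\mathcal M_2$. We instead build a distribution over the solver's answers in which no element is too likely. The unknown bad part of the sample then shrinks at least at the prescribed rate.

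The lower bound has to make all three losses occur in one instance. We hide a random set inside $\mathcal M_1$, an idea familiar from lower bounds for submodular functions [GHIM09, SF11]. This alone would use up the whole allowance of $\mathcal A_1$. However, the hidden set affects only queries that are spread over very many elements, and those queries can be answered by sets that are nearly worthless in $\mathcal M_2$. On the remaining queries, $\mathcal A_1$ can spend its allowance a second time. A few randomly placed small constraints stop the algorithm from guessing a feasible set that the solvers never suggested.

Theorem 1.3 runs a batch auction, like those of [BT25, HK26, Ter26], on a sampled ground set. Those analyses maintain exact optimality in each matroid. We show that the solvers' errors only add up from round to round.

Other weak forms of access have been studied. Bérczi *et al.* [BKYY23] use exact oracles that mix the two matroids. Eberle *et al.* [EHL+24] use an imprecise oracle to save calls to an exact one. Roughgarden, Talgam-Cohen and Vondrák [RTV17] study welfare maximization for valuations that are close to gross substitutes. We know of no earlier bounds for finding a common independent set from approximate solvers alone.

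### 1.2 Paper organization

Section 2 collects standard facts and solves the fractional problem. Section 3 develops sampling and filtering in a single matroid. Section 4 presents the algorithm `split-sample-filter` and proves Theorems 1.1 and 1.3. Section 5 proves the lower bound.

## 2 Preliminaries

We allow $m\ge2$ matroids $\mathcal M_i=(\mathcal N,\mathcal I_i)$ with solver ratios $\alpha_1\le\dots\le\alpha_m$, and put
$$\Pi=\alpha_1\cdot\prod_{i=1}^m\alpha_i .$$
Let $r_i$ be the rank function of $\mathcal M_i$, let $\mathcal P_i$ be the convex hull of the vectors $\mathbf 1_I$ for $I\in\mathcal I_i$, and let $\mathrm{opt}_i(u)=\max_{I\in\mathcal I_i}u(I)$. The *span* of a set consists of the elements whose addition does not increase its rank. We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. Vectors on a subset of $\mathcal N$ are extended by zero.

Our algorithms discard the elements of zero query weight from every answer. The call $\mathcal A_i(\mathbf 1_{\{e\}})$ reveals whether $\{e\}\in\mathcal I_i$, so after $mn$ calls we may assume that every singleton is independent in every matroid.

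### 2.1 Matroid polytopes

We use the following facts; see [Sch03, Chapters 40–44].

**(F1)** For $u\ge0$, we have $\mathrm{opt}_i(u)=\int_0^\infty r_i(\{e:u(e)\ge c\})\,dc$. Hence $\mathrm{opt}_i$ is monotone, and $\mathrm{opt}_i(u\vee v)+\mathrm{opt}_i(u\wedge v)\le\mathrm{opt}_i(u)+\mathrm{opt}_i(v)$.

**(F2)** $\mathcal P_1\cap\mathcal P_2$ is the convex hull of the common independent sets of $\mathcal M_1$ and $\mathcal M_2$.

**(F3)** If $\mathcal P$ is a matroid polytope, $j$ is a positive integer and $z\ge0$, then $\{y\in j\mathcal P:y\le z\}$ is a polymatroid. It is integral if $z$ is. The greedy algorithm finds a point in it that maximizes $y(\{e:w(e)\ge c\})$ for all $c$ simultaneously.

**(F4)** If a matroid has polytope $\mathcal P'$, then the union of $t$ copies of it has polytope $t\mathcal P'\cap[0,1]^{\mathcal N}$.

### 2.2 Weight splittings

We let each element learn how to split its own weight, using the following guarantee.

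**LEMMA 2.1.** ([AHK12, Theorem 2.1]) *Let $0<\eta\le1/2$, and let $\ell^1,\dots,\ell^T\in[0,1]^d$ be loss vectors, possibly chosen adaptively. Let $p^s$ be the probability vector with $p^s(i)$ proportional to $\prod_{s'<s}(1-\eta\ell^{s'}(i))$. Then*
$$\sum_s\langle p^s,\ell^s\rangle\le(1+\eta)\min_i\sum_s\ell^s(i)+\frac{\ln d}{\eta}.$$

**LEMMA 2.2.** *Let $S\subseteq\mathcal N$, $K\subseteq\{1,\dots,m\}$, $0<\beta\le1$ and $0<\eta\le1/2$. Put*
$$\mathrm{LP}=\max\{\langle w,y\rangle: y\in[0,\beta]^S,\ y\in\mathcal P_i\text{ for all }i\in K\},\qquad T=\left\lceil\frac{n\ln(m+1)}{\eta^2\alpha_1\beta}\right\rceil .$$
*A deterministic procedure* `split`$(S,K,\beta)$ *calls each $\mathcal A_i$ with $i\in K$ exactly $T$ times, receiving sets $B_i^1,\dots,B_i^T\subseteq S$. It returns $x\in[0,\beta]^S$ such that*
$$\langle w,x\rangle\ge(1-2\eta)\mathrm{LP}\qquad\text{and}\qquad \alpha_ix\le\frac1T\sum_s\mathbf 1_{B_i^s}\quad\text{for all }i\in K.$$
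*In particular, $\alpha_ix\in\mathcal P_i$ for all $i\in K$.*

*Proof.* Each $e\in S$ runs the rule of Lemma 2.1 on the index set $K\cup\{0\}$. In round $s$, the distributions $p_e^s$ define a splitting $w_i^s(e)=w(e)p_e^s(i)$ of $w$ on $S$. For $i\in K$, let $B_i^s=\mathcal A_i(w_i^s)$. Define
$$\ell_e^s(0)=\alpha_1\beta,\qquad \ell_e^s(i)=\frac{\alpha_1}{\alpha_i}\mathbf 1_{B_i^s}(e),\qquad x(e)=\frac1{\alpha_1T}\min_i\sum_s\ell_e^s(i).$$
The upper bounds on $x$ hold by definition. If $y$ attains $\mathrm{LP}$, then in every round
$$\frac1{\alpha_1}\sum_e w(e)\langle p_e^s,\ell_e^s\rangle=\beta w_0^s(S)+\sum_{i\in K}\frac{w_i^s(B_i^s)}{\alpha_i}\ \ge\sum_{i\in K\cup\{0\}}\langle w_i^s,y\rangle=\mathrm{LP}.$$
Summing over the rounds and applying Lemma 2.1 gives
$$\mathrm{LP}\le(1+\eta)\langle w,x\rangle+\frac{w(S)\ln(m+1)}{\eta\alpha_1T}.$$
Singletons are independent, so $\beta w(S)\le n\,\mathrm{LP}$, and the last term is at most $\eta\,\mathrm{LP}$. Finally, $(1-\eta)/(1+\eta)\ge1-2\eta$. ■

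**COROLLARY 2.1.** *For two matroids, $O(n/(\alpha_1\epsilon^2))$ calls suffice to compute a number between $(1-\epsilon)\alpha_1\mathrm{OPT}$ and $\mathrm{OPT}$.*

*Proof.* Let $x$ be the output of `split`$(\mathcal N,\{1,2\},1)$ with $\eta=\epsilon/2$, and return $\alpha_1\langle w,x\rangle$. The upper bound follows from $\alpha_1x\in\mathcal P_1\cap\mathcal P_2$ and (F2). ■

## 3 Sampling and filtering in a single matroid

Fix a matroid with polytope $\mathcal P$. For $z\ge0$ and a positive integer $j$, the *overflow* of $z$ is the least weight that must be removed to bring it into $j\mathcal P$:
$$\mathrm{over}_j(z)=\min\{\langle w,z-y\rangle:y\in j\mathcal P,\ y\le z\}.$$
Let $\mathrm{Poi}(\tau)$ be a Poisson variable with mean $\tau$, and define
$$\lambda(\tau,j)=\frac1\tau\,\mathbb E\,(\mathrm{Poi}(\tau)-j)_+ .$$
We will use
$$\lambda(\tau,1)=\frac{\tau-1+e^{-\tau}}{\tau}\le\frac\tau2,\qquad \lambda(j,j)=\frac{\mathbb E|\mathrm{Poi}(j)-j|}{2j}\le\frac1{2\sqrt j}.\tag{3.1}$$

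**LEMMA 3.1.** *Let $z\ge0$ have independent coordinates, each either constant or $\{0,1\}$-valued. If $\mathbb Ez\in\tau\mathcal P$, then $\mathbb E\,\mathrm{over}_j(z)\le\lambda(\tau,j)\,\langle w,\mathbb Ez\rangle$.*

*Proof.* By (F3), both sides are integrals over $c$ of the corresponding unit-weight quantities on $\{e:w(e)\ge c\}$. We may therefore assume unit weights.

The function $\mathrm{over}_j$ is convex. Replacing one coordinate of $z$ by a Poisson variable with the same mean cannot decrease its expectation. For a constant coordinate, this is Jensen's inequality. For a $\{0,1\}$-valued coordinate, it holds because at every nonnegative integer, a convex function lies on or above the line through its values at $0$ and $1$. So we may assume that all coordinates are Poisson.

Write $\mathbb Ez=\tau x$ with $x\in\mathcal P$. Let copies of each element $e$ arrive at rate $x(e)$ during the time interval $[0,\tau]$. Maintain independent sets $I_1,I_2,\dots$, initially empty, and put each arrival into the first set that does not span it. At time $\tau$, the overflow is at most $\sum_{i>j}|I_i|$.

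Let $f_j(s)$ be the expectation of this sum at time $s$. An arrival passes $I_j$ only if it lies in the span of $I_j$, and such arrivals have rate $x(\mathrm{span}(I_j))\le|I_j|$. Hence, for $j\ge1$,
$$f_j'\le f_{j-1}-f_j,\qquad f_j(0)=0,$$
while $f_0(s)=s\,x(\mathcal N)$. The functions $g_j(s)=x(\mathcal N)\,\mathbb E(\mathrm{Poi}(s)-j)_+$ satisfy the same relations with equality. Thus $(e^s(f_j-g_j))'\le e^s(f_{j-1}-g_{j-1})$, and induction on $j$ gives $f_j\le g_j$. Taking $s=\tau$ proves the lemma. ■

The next lemma extracts an independent subset without letting the solver favor any element.

**LEMMA 3.2.** *Using one run of* `split`*, a procedure* `filter`$(S,i,\beta)$ *returns a random set $S'\subseteq S$ with $S'\in\mathcal I_i$ such that*

*(i) $\Pr[e\in S']\le\alpha_i\beta$ for every $e$, and*

*(ii) $\mathbb E\,w(S')\ge(1-2\eta)\,\alpha_i\langle w,y\rangle$ for every $y\in\mathcal P_i\cap[0,\beta]^S$.*

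*Proof.* Run `split`$(S,\{i\},\beta)$, and let $q(e)$ be the fraction of the sets $B_i^s$ that contain $e$. Choose one of these sets uniformly at random, and keep each of its elements $e$ with probability $\alpha_ix(e)/q(e)\le1$. Then $\Pr[e\in S']=\alpha_ix(e)$, and both claims follow from Lemma 2.2. ■

## 4 An approximation for weighted matroid intersection

The algorithm `split-sample-filter` appears in Figure 1. The parameter $b$ thins the sample so that it has little overflow. The parameter $D$ enlarges the sample, which helps when $\mathcal A_1$ is much weaker than the other solvers. On a first reading, one may take $D=1$.

```
split-sample-filter(𝒩, w, b, D, η)
  x ← split(𝒩, {1,…,m}, 1)
  S₀ ← include each e independently with probability b·D·α₁·x(e)
  S₁ ← filter(S₀, 1, 1/D)
  for i = 2,…,m
    Sᵢ ← filter(Sᵢ₋₁, i, 1)
  return Sₘ
```

Figure 1: The algorithm `split-sample-filter`

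**THEOREM 4.1.** *Suppose that all $m$ matroids are $t$-fold, which is no restriction when $t=1$. Let $0<b\le1$ and $0<\eta\le1/2$, and let $D$ be a positive integer with $bD\alpha_1\le1$. For $i\ge2$, let $\tau_i\ge bDt\alpha_1/\alpha_i$, and put*
$$\Lambda=\lambda(bDt,Dt)+\sum_{i=2}^m\lambda(\tau_i,t).$$
*Then* `split-sample-filter` *always returns a common independent set, and its expected weight is at least*
$$b\,\bigl(1-\Lambda-2(m+1)\eta\bigr)\,\Pi\cdot\mathrm{OPT}.$$
*It makes $O\bigl((m+D)\,n\log(m+1)/(\alpha_1\eta^2)\bigr)$ solver calls.*

### 4.1 Correctness

The output is feasible because $S_m\subseteq S_i\in\mathcal I_i$ for every $i$.

By (F4), write $\mathcal P_i=t\mathcal P_i'\cap[0,1]^{\mathcal N}$. Let $d_1=\mathrm{over}_{Dt}(\mathbf 1_{S_0})$, computed with respect to $\mathcal P_1'$. For $i\ge2$, let $d_i=\mathrm{over}_t(\mathbf 1_{S_0})$, computed with respect to $\mathcal P_i'$. We first show that filtering does not magnify these overflows.

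**LEMMA 4.1.** *Let $A_i=\alpha_1\cdots\alpha_i/D$. Conditioned on $S_0$,*
$$\mathbb E\,w(S_m)\ge A_m\Bigl((1-2m\eta)\,w(S_0)-\sum_{i=1}^m d_i\Bigr).$$

*Proof.* Condition on $S_0$ throughout. By Lemma 3.2(i), $\Pr[e\in S_i]\le A_i$ for $i\ge1$. Put $v_0=w(S_0)$ and $v_i=\mathbb E\,w(S_i)/A_i$, so that $v_i\le w(S_0)$. We claim that
$$v_i\ge(1-2\eta)(v_{i-1}-d_i).\tag{4.1}$$

For $i=1$, let $y$ attain the minimum that defines $d_1$. Then $y/D\in\mathcal P_1\cap[0,1/D]^{S_0}$, and its weight is $(v_0-d_1)/D$. Lemma 3.2(ii) gives (4.1).

For $i\ge2$, the integrality in (F3) gives a set $Z_i\subseteq S_0$ of weight $d_i$ with $S_0\setminus Z_i\in\mathcal I_i$. This set is determined before any filtering takes place, so $\mathbb E\,w(S_{i-1}\cap Z_i)\le A_{i-1}d_i$. Applying Lemma 3.2(ii) to the independent set $S_{i-1}\setminus Z_i$, we get
$$\mathbb E\,w(S_i)\ge(1-2\eta)\,\alpha_i\,\mathbb E\,w(S_{i-1}\setminus Z_i)\ge(1-2\eta)\,A_i\,(v_{i-1}-d_i),$$
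which is (4.1).

It follows that $v_i\ge v_{i-1}-d_i-2\eta\,w(S_0)$. Summing over $i$ proves the lemma. ■

*Proof of the weight bound in Theorem 4.1.* Fix $x$. Since $\alpha_ix\in t\mathcal P_i'$, the mean $bD\alpha_1x$ of $\mathbf 1_{S_0}$ lies in $bDt\,\mathcal P_1'$, and in $\tau_i\mathcal P_i'$ for $i\ge2$. Lemma 3.1 gives $\sum_i\mathbb E\,d_i\le\Lambda\,\mathbb E\,w(S_0)$. By Lemma 4.1,
$$\mathbb E\,w(S_m)\ge A_m(1-\Lambda-2m\eta)\,bD\alpha_1\langle w,x\rangle=b\,(1-\Lambda-2m\eta)\,\Pi\,\langle w,x\rangle.$$
If $1-\Lambda-2m\eta<0$, there is nothing to prove. Otherwise the bound follows from $\langle w,x\rangle\ge(1-2\eta)\mathrm{OPT}$. ■

### 4.2 Efficiency

The first run of `split` calls each solver $O(n\log(m+1)/(\alpha_1\eta^2))$ times. The first filter makes $O(D)$ times that many calls, and each later filter makes that many. This gives the count in Theorem 4.1. Forming the queries and updating the distributions takes $O(n)$ arithmetic operations per call. It remains to choose the parameters.

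*Proof of Theorem 1.1.* Apply Theorem 4.1 with $m=2$ and $\eta=\epsilon/6$, and use (3.1).

(a) Take $t=D=1$ and $b=\tau_2=\ln2$. Then $b(1-\Lambda)=b-2(b-1+e^{-b})=1-\ln2$.

(b) Take $b=D=1$ and $\tau_2=t$. Then $\Lambda\le1/\sqrt t$.

(c) Let $\kappa=\alpha_1/\alpha_2$. Take $b=t=1$, $D=\lfloor\kappa^{-2/3}\rfloor$ and $\tau_2=D\kappa$. Then $D\le1/\alpha_1$ and $D\ge\kappa^{-2/3}/2$, so $\Lambda\le1/(2\sqrt D)+D\kappa/2\le2\kappa^{1/3}$. ■

For $m$ arbitrary matroids, taking $t=D=1$ and $b=\tau_i=1/m$ gives $\Lambda\le1/2$, and hence the ratio $(1/(2m)-\epsilon)\Pi$. For $m$ matroids that are $t$-fold, the choice in (b) gives $(1-m/(2\sqrt t)-\epsilon)\Pi$.

### 4.3 Removing the constant for nearly exact solvers

Let $m=2$, and let both solvers have ratio $1-\delta$ with $\delta\le1/2$. Then $\mathrm{opt}_i(u)\le(1+2\delta)\,u(\mathcal A_i(u))$. We take a larger sample $U$, which contains a nearly optimal solution, and search it with the auction in Figure 2. All vectors in the auction are restricted to $U$.

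```
robust-auction(U, w, ε, T)            // 1/ε is an integer
  p₀ ← 0,  I₀ ← ∅
  for s = 1,…,T
    uₛ ← w − pₛ₋₁
    Bₛ ← 𝒜₁(uₛ + w·1[Iₛ₋₁])           // the current solution gets a bonus
    qₛ ← (pₛ₋₁ + εw)·1[Bₛ]            // bids
    Iₛ ← 𝒜₂(qₛ)
    pₛ ← pₛ₋₁ + εw·1[Bₛ \ Iₛ]         // rejected bids raise prices
  return the heaviest Iₛ
```

Figure 2: The algorithm `robust-auction`. Products with indicator vectors are coordinatewise.

Elements of zero query weight are discarded, so $I_s\subseteq B_s$, and $I_s$ is a common independent set. By induction, every $e\in B_s$ has $p_{s-1}(e)\le(1-\epsilon)w(e)$: either $u_s(e)>0$, or $e\in I_{s-1}$ and its price did not change in round $s-1$. Thus all prices and bids lie between $0$ and $w$, and
$$\sum_s w(B_s\setminus I_s)\le w(U)/\epsilon.\tag{4.2}$$

**LEMMA 4.2.** *Let $\nu$ be the maximum weight of a common independent subset of $U$. Then* `robust-auction` *returns a set of weight at least*
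$$(1-\epsilon-6\delta T)\,\nu-(1/T+4\delta)\,w(U)/\epsilon .$$

*Proof.* Let $z_0=0$ and $z_s=p_{s-1}\vee q_s$, so that $p_s\le z_s\le w$. We track the two optimality gaps
$$E_s=\mathrm{opt}_1(u_s)-u_s(B_s),\qquad F_s=\mathrm{opt}_2(z_s)-z_s(I_s),$$
with $E_0=F_0=0$.

Let $v_s=u_s+w\mathbf 1_{I_{s-1}}$. For $s\ge2$, we have $u_s\le u_{s-1}$, with equality on $I_{s-1}$. Hence $v_s\wedge u_{s-1}=u_s$ and $v_s\vee u_{s-1}=u_{s-1}+w\mathbf 1_{I_{s-1}}$. Evaluating the latter vector on $B_{s-1}$ and applying (F1) gives
$$\mathrm{opt}_1(u_s)+u_{s-1}(B_{s-1})+w(I_{s-1})\le(1+2\delta)\,v_s(B_s)+\mathrm{opt}_1(u_{s-1}).$$
Since $v_s(B_s)=u_s(B_s)+w(I_{s-1}\cap B_s)\le2w(B_s)$, this implies
$$E_s+w(I_{s-1}\setminus B_s)\le E_{s-1}+4\delta\,w(B_s).\tag{4.3}$$
For $s=1$, (4.3) follows directly from the guarantee of $\mathcal A_1$.

In the second matroid, $z_s\le z_{s-1}\vee q_s$, and $z_{s-1}$ agrees with $q_s$ on the independent set $I_{s-1}\cap B_s$. By (F1),
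$$\mathrm{opt}_2(z_s)+z_{s-1}(I_{s-1}\cap B_s)\le\mathrm{opt}_2(z_{s-1})+(1+2\delta)\,q_s(I_s).$$
As $q_s(I_s)=z_s(I_s)\le\nu$, we obtain
$$F_s\le F_{s-1}+w(I_{s-1}\setminus B_s)+2\delta\nu.\tag{4.4}$$

The terms $w(I_{s-1}\setminus B_s)$ cancel when (4.3) and (4.4) are added. By (4.2), $\sum_sw(B_s)\le T\nu+w(U)/\epsilon$. So for every $s$,
$$E_s+F_s\le6\delta T\nu+4\delta\,w(U)/\epsilon.$$

Finally, $(u_s,z_s)$ is an approximate splitting: $u_s+z_s\ge w$ everywhere, and $u_s+z_s=(1+\epsilon)w$ on $I_s$. Therefore
$$\nu\le\mathrm{opt}_1(u_s)+\mathrm{opt}_2(z_s)\le E_s+F_s+w(B_s\setminus I_s)+w(I_s)+\epsilon\nu.$$
By (4.2), some round has $w(B_s\setminus I_s)\le w(U)/(\epsilon T)$, and the lemma follows. ■

*Proof of Theorem 1.3.* Put $\epsilon=1/\lceil\delta^{-1/5}\rceil$, $D=\epsilon^{-2}$ and $T=\epsilon^{-4}$. Run `split`$(\mathcal N,\{1,2\},1)$ with $\eta=\epsilon$, and scale its output by $1-\delta$. This gives $x\in\mathcal P_1\cap\mathcal P_2$ with
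$$(1-\delta-2\epsilon)\mathrm{OPT}\le\langle w,x\rangle\le\mathrm{OPT}.$$
If $Dx(e)\ge1$, let $z(e)=Dx(e)$. Otherwise, let $z(e)$ be an independent $\{0,1\}$-valued variable with mean $Dx(e)$. Let $U$ be the support of $z$. Then $\mathbb E\,w(U)\le D\cdot\mathrm{OPT}$.

By Lemma 3.1 and (3.1), for $i=1,2$ there is a vector $y_i\le z$ in $D\mathcal P_i$ with $\mathbb E\langle w,z-y_i\rangle\le\frac\epsilon2D\langle w,x\rangle$. The vector $(y_1\wedge y_2)/D$ lies in $\mathcal P_1\cap\mathcal P_2$ and is supported on $U$. By (F2), $\mathbb E\,\nu\ge(1-\epsilon)\langle w,x\rangle$.

Now run `robust-auction` on $U$. By Lemma 4.2, the further expected loss is at most
$$\Bigl(\epsilon+6\delta T+\frac{D}{\epsilon T}+\frac{4\delta D}{\epsilon}\Bigr)\mathrm{OPT}=O(\epsilon)\,\mathrm{OPT},$$
because $\delta\le32\epsilon^5$. The number of calls is $O(n/\epsilon^2+T)$. ■

## 5 A lower bound for partition matroids

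Theorem 1.2 is the case $m=2$ of the following statement.

**THEOREM 5.1.** *Fix $m\ge2$, ratios $0<\alpha_1\le\dots\le\alpha_m\le1$, $\epsilon\in(0,1)$ and an integer $t\ge1$. There is a constant $c_0>0$ such that, for infinitely many $n$, there is a distribution over unit-weight instances on $n$ elements with the following properties.*

*(i) Each $\mathcal M_i$ is a partition matroid whose capacities are multiples of $t$, and each $\mathcal A_i$ is a deterministic $\alpha_i$-solver.*

*(ii) Every randomized algorithm that makes at most $2^{c_0n}$ calls returns a common independent set of size at least $(\Pi+\epsilon)\mathrm{OPT}$ with probability at most $\epsilon$.*

We assume $\alpha_1<1$, since otherwise $\Pi+\epsilon>1$ and the statement is trivial.

### 5.1 The instance

**Parameters.** For an integer $a$, let $a_i=\lfloor\alpha_ia\rfloor+1$ if $\alpha_i<1$, and $a_i=a$ otherwise. Put $\beta_i=a_i/a$, and fix $a$ so large that $\beta_1\prod_i\beta_i\le\Pi+\epsilon/2$. Fix $0<\eta\le\epsilon/8$ such that $(1+\eta)\alpha_i\le\beta_i$ whenever $\alpha_i<1$. Let $g=\lceil2/\eta\rceil$ and $L=\lceil4g/\eta\rceil$, and fix an integer $q$ with
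$$\Bigl(1-\bigl(\tfrac{\eta}{2L}\bigr)^{2t(a+1)}\Bigr)^q\le\epsilon/2.\tag{5.1}$$
The only growing parameter is $h$, a multiple of $at$. Put $k=gh$ and $R=\beta_1k$.

**Ground set.** There is one *block* for each $c\in\{1,\dots,a\}^m$. Each block consists of $g$ *cells*, and each cell has $Lh$ elements. Thus $n=\Theta(h)$.

**Hidden set.** The set $H$ contains $(1-\beta_1)h$ uniformly random elements of each cell, chosen independently for different cells. It has $k-R$ elements in each block.

**Traps.** An *$i$-pattern* is a set of $2(a_i+1)$ cells, two from each of $a_i+1$ blocks whose $i$th coordinates are distinct. There are none if $a_i=a$. For each $i$ and each $i$-pattern, we choose $q$ sets called *$i$-traps*, each containing $t$ elements from every cell of the pattern. The traps are chosen independently of $H$, and uniformly at random subject to all of them being pairwise disjoint.

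Let $Z_i$ be the union of the $i$-traps, and let $Z=\bigcup_iZ_i$. The size of $Z$ does not depend on $h$, so we may assume
$$|Z|\le\tfrac\eta2\min\{h,R\}.\tag{5.2}$$

**Matroids.** The parts and their capacities are as follows.

- In each $\mathcal M_i$, every $i$-trap $Q$ is a part of capacity $|Q|-t$.
- In $\mathcal M_1$, every block, with $H\cup Z_1$ removed, is a part of capacity $R$.
- In $\mathcal M_2$, every cell, with $Z_2$ removed, is a part of capacity $h$.

The remaining elements of each matroid are unconstrained. Formally, they form a part whose capacity is a large multiple of $t$.

Take $H$ together with $\beta_1h$ further elements from each cell, and delete $Z$. The result is independent in every matroid, so
$$\mathrm{OPT}\ge a^mk-|Z|.\tag{5.3}$$

**LEMMA 5.1.** *A fixed set of at most $gR$ elements contains more than $\eta R/2$ elements of $H$ with probability $e^{-\Omega(h)}$.*

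*Proof.* The count is a sum of independent hypergeometric variables, and its mean is at most $gR/L\le\eta R/4$. Hoeffding's inequality, which also holds for sampling without replacement [Hoe63], bounds the probability by $\exp(-2(\eta R/4)^2/(gR))$. ■

### 5.2 The solvers

We define a *canonical answer* to each query $u$. It does not depend on $H$ or on the traps. Below, "heaviest" refers to $u$, and all ties are broken by a fixed rule.

For solver $i$ and block $c$, define a set $G_c$ as follows.

- If $i=1$, it consists of the $R$ heaviest elements of the block.
- If $i=2$, it consists of the $h$ heaviest elements of each cell of the block.
- If $i>2$, it is the whole block.

If $i=1$, some cell contains $R$ of the $gR$ heaviest elements of the block; let $G_c'$ consist of $R$ such elements of one cell. If $i\ge2$, let $G_c'=\emptyset$. The canonical answer is the heaviest of the sets
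$$B_V=\bigcup_{c:\,c_i\in V}G_c\ \cup\bigcup_{c:\,c_i\notin V}G_c',\qquad V\subseteq\{1,\dots,a\},\ |V|=a_i.$$

**LEMMA 5.2.** *The canonical answer of solver $i$ is always independent in $\mathcal M_i$. For each fixed query, it is an $\alpha_i$-approximation with probability $1-e^{-\Omega(h)}$.*

*Proof.* Every $B_V$ respects the block or cell capacities of $\mathcal M_i$. Every $i$-pattern has two cells in some block $c$ with $c_i\notin V$, and $B_V$ meets at most one cell of that block. So $B_V$ omits at least $t$ elements of every $i$-trap, and it is independent.

For the approximation, choose $V$ uniformly at random. Each block has $c_i\in V$ with probability $\beta_i$. By (F1), it suffices to show that
$$\mathbb E_V|B_V\cap X|\ge\alpha_i\,r_i(X)\tag{5.4}$$
for every level set $X=\{e:u(e)\ge\theta\}$.

For $i>2$, the left side of (5.4) is $\beta_i|X|$, which suffices.

For $i=2$, the left side is $\beta_2\sum_C\min\{|X\cap C|,h\}$, where $C$ ranges over the cells. Meanwhile, $r_2(X)\le\sum_C\min\{|X\cap C|,h+|Z_2|\}$. If $\alpha_2<1$, then (5.4) follows from (5.2) and $\beta_2\ge(1+\eta)\alpha_2$. If $\alpha_2=1$, it follows from $\beta_2=1$ and $Z_2=\emptyset$.

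For $i=1$, suppose that the $gR$ heaviest elements of each block include at most $\eta R/2$ elements of $H$. By Lemma 5.1, this has probability $1-e^{-\Omega(h)}$. Let $X_c$ be the part of $X$ in block $c$. Then $r_1(X)\le\sum_c\rho_c$, where
$$\rho_c=\min\{|X_c|,\ R+|X_c\cap H|+|Z|\}.$$
There are two cases.

(a) If $|X_c|\le gR$, then $\rho_c\le(1+\eta)\min\{|X_c|,R\}=(1+\eta)|G_c\cap X|$. The block contributes at least $\beta_1|G_c\cap X|\ge\alpha_1\rho_c$ to the left side of (5.4).

(b) If $|X_c|>gR$, then $X$ contains both $G_c$ and $G_c'$, so the block contributes $R=\beta_1k$. Since $\rho_c\le k+|Z|\le(1+\eta)k$, this is at least $\alpha_1\rho_c$.

Summing over the blocks proves (5.4). ■

Cases (a) and (b) are the two separate ways in which the first solver spends its allowance.

We define $\mathcal A_i$ to return the canonical answer whenever it is an $\alpha_i$-approximation, and an optimal independent set otherwise. It is then a valid $\alpha_i$-solver on *every* query.

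### 5.3 Bounding the output

**LEMMA 5.3.** *Let $J$ be a fixed set with $|J|>(\Pi+7\epsilon/8)\,a^mk$. For large $h$, the probability that $J$ is a common independent set is at most $\epsilon/2$.*

*Proof.* If $J$ has more than $2h$ elements in some cell, then it is dependent in $\mathcal M_2$, by (5.2).

Suppose that $J$ has more than $(1+\eta)R$ elements in some block, and fix $\lfloor(1+\eta)R\rfloor+1\le gR$ of them. By Lemma 5.1 and (5.2), with probability $1-e^{-\Omega(h)}$, more than $R$ of these lie outside $H\cup Z_1$. In that event $J$ is dependent in $\mathcal M_1$.

Now suppose that neither case occurs. Call a cell *busy* if it contains at least $\eta h$ elements of $J$, and call a block *busy* if it has at least two busy cells. A block that is not busy contains at most $2h+g\eta h\le2\eta k$ elements of $J$. If there were at most $\prod_ia_i$ busy blocks, then
$$|J|\le(1+\eta)R\prod_ia_i+2\eta\,a^mk\le\Bigl(\beta_1\prod_i\beta_i+3\eta\Bigr)a^mk\le(\Pi+7\epsilon/8)\,a^mk,$$
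contrary to assumption. So there are more than $\prod_ia_i$ busy blocks, and for some $i$ they take more than $a_i$ values in coordinate $i$. Hence some $i$-pattern consists entirely of busy cells.

Expose the $q$ traps of this pattern one element at a time. Conditioned on the earlier choices, each element lies in $J$ with probability at least $(\eta h-|Z|)/(Lh)\ge\eta/(2L)$. By (5.1), $J$ contains a whole $i$-trap with probability at least $1-\epsilon/2$. It is then dependent in $\mathcal M_i$. ■

*Proof of Theorem 5.1.* Property (i) holds by construction. For (ii), fix the random bits of the algorithm, and run it for at most $2^{c_0n}$ calls against the canonical answers. This determines a sequence of queries and an output $J$, which we take to be empty if the run is cut off. Neither depends on $H$ or on the traps.

If $c_0$ is small enough, then Lemma 5.2 and a union bound show that the true solvers give the same answers with probability at least $1-\epsilon/2$. In that event the algorithm returns $J$.

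By (5.3), $(\Pi+7\epsilon/8)\,a^mk<(\Pi+\epsilon)\mathrm{OPT}$ for large $h$. So either $J$ is too small, or by Lemma 5.3 it is feasible with probability at most $\epsilon/2$. The success probability is therefore at most $\epsilon$. Averaging over the random bits completes the proof. ■
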